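\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{exmp}{Example}[section]

\title{\LARGE \bf The $n$-Agent Stackelberg Flocking Game Is PSPACE-Complete\\ in Discrete Time, Even for Identical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flock formation game of Wang, Moharrami and Liu with any number of agents. The agents commit in turn to arrival times. Earlier arrivals take better territories, and arrivals within a window of each other share a predation risk. That work solved the game for two agents. For $n$ agents, it asked for an algorithm that finds a pure subgame perfect equilibrium (SPE) in discrete time, and asserted that nobody arrives after the optimal time. We give a four-agent counterexample to the assertion in discrete time. We then prove that, for every fixed window of at least one time step, deciding whether some agent arrives late in a pure SPE is PSPACE-complete. Finding the arrival times of a pure SPE in discrete time is PSPACE-hard for every fixed window, including strict flocking. Hardness holds for identical agents, polynomially bounded parameters and approximate equilibria. In continuous time with a positive window we prove a weaker statement: finding an approximate equilibrium move after a given history is PSPACE-hard.
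\end{abstract}

\section{Introduction}

Migratory birds are safer when they travel together, yet the best breeding territories go to those who land first. A bird choosing its date of arrival must weigh company against precedence, knowing that others will react to its choice. The same tension appears whenever rivals for ranked rewards can share a cost by acting at about the same time.

Kokko \cite{kokko} modeled the competitive side of this problem as a sequential game, and found a cascade in which agents arrive in order of strength. Wang, DuBay and Liu \cite{wdl} added a predation risk shared by agents who arrive at the same instant, which is called \emph{strict flocking}. Wang, Moharrami and Liu \cite{wml} replaced the instant by a window. They solved the resulting \emph{flock formation game} for two agents, in continuous and in discrete time. Wang and Liu \cite{wl} later added a choice of route to the strict model, again for two agents.

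The conclusion of \cite{wml} turns to $n$ agents. It asserts, without proof, that no agent arrives after the optimal time $t_o$. It also poses the problem of an algorithm that finds a pure subgame perfect equilibrium (SPE) in discrete time. We settle both points for the discrete-time game. An agent may arrive late on purpose, giving up precedence so that its companions do not desert it. For every window of at least one time step, deciding whether this happens is PSPACE-complete. For every window, including that of strict flocking, no polynomial-time algorithm finds equilibrium arrival times unless $\mathrm{P}=\mathrm{PSPACE}$. We use the utility function of \cite{wml} unchanged, and all agents may have the same strength. In continuous time we prove hardness only for the move after a given history.

Computing an SPE is known to be PSPACE-hard for sequential scheduling and congestion games \cite{pst}, matching \cite{kyy}, routing \cite{ismaili}, round-robin allocation \cite{ght}, and plurality voting with restricted ballots \cite{elkind}. Those reductions give different players different preferences or different actions. That freedom is absent here: each agent picks one number, all agents have the same utility function, and an instance is little more than a decreasing list of territory values. The structure that encodes the problem has to be built by the agents themselves, in equilibrium. We do borrow the standard passage from quantified formulas to two-sided games \cite{sm,schaefer}. We also borrow the logic of the folk puzzle of the hungry lions, in which a lion eats only if it will not be eaten in turn.

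Section~\ref{sec:model} states the model. Sections~\ref{sec:cont} and~\ref{sec:disc} treat continuous and discrete time. Section~\ref{sec:discussion} compares the results with the two-agent case, and Section~\ref{sec:conclusion} concludes. Full proofs are in the Appendix.

\section{Game Model and Preliminaries}\label{sec:model}

There are $n$ agents with strengths $\beta_1\ge\dots\ge\beta_n>0$, and $n$ territories with values $E_1>\dots>E_n>0$. Agent $i$ chooses an arrival time $t_i$. It is convenient to work with its \emph{lead} $x_i=t_o-t_i$, which is a real number in continuous time and an integer in discrete time. An agent with a negative lead is \emph{late}.

\subsection{Assumptions}

We keep the assumptions of \cite{wml}.

\noindent (1) Agents choose in the order $1,\dots,n$. Each sees the \emph{history} of earlier choices, and choices are binding.

\noindent (2) Territories are taken in order of arrival, best first.

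\noindent (3) Among simultaneous arrivals, the agent that chose first has precedence.

Thus agent $j$ is \emph{ahead} of agent $i$ if $x_j>x_i$, or if $x_j=x_i$ and $j<i$. The \emph{rank} $\rho_i$ is one plus the number of agents ahead of $i$.

\subsection{The utility function}

Let $r>0$ be the risk to a lone agent and $w\ge0$ the window. Agent $i$ has flock size $N_i=|\{j:|x_j-x_i|\le w\}|$ and payoff
\begin{equation}\label{eq:u}
u_i=E_{\rho_i}-\frac{x_i^2}{\beta_i}-\frac{r}{N_i}.
\end{equation}
The game of \cite{wml} has $w=1$, and strict flocking is $w=0$.

All strategies are pure. A strategy profile is an \emph{$\varepsilon$-SPE} if, after every history, the agent to move cannot gain more than $\varepsilon$ by changing its choice, given that later agents follow the profile. An SPE is a $0$-SPE. The \emph{outcome} of a profile is the list of arrival times it produces. Payoffs are bounded above, so backward induction gives an $\varepsilon$-SPE for every $\varepsilon>0$. A lead with $x^2>\beta_1(E_1-E_n+r)$ is always worse than lead $0$. In discrete time only finitely many leads remain, so an SPE exists.

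We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula $\Phi$ in prenex conjunctive normal form is true \cite{sm}. Our reductions produce \emph{homogeneous} instances, by which we mean two things:
\begin{itemize}
\item Every parameter is a ratio of integers bounded by a polynomial in the size of $\Phi$.
\item The strengths are all equal or, if one prefers, strictly decreasing with $\beta_1/\beta_n\le1+1/n$.
\end{itemize}
The theorems hold for either choice of strengths.

\subsection{Key results in the two-agent game \cite{wml}}

For $n=2$ and $w=1$, the equilibria have closed forms, with three types in continuous time and five in discrete time. Nobody is late in any of them. The leader can suffer a first-mover disadvantage, because the follower can overtake it and still share its flock.

\section{The Continuous-time Game}\label{sec:cont}

An exact SPE need not exist in continuous time \cite{wml}, so we consider approximate equilibria. We begin with the question of what an agent should do once the earlier choices are given.

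\begin{theo}\label{thm:cont}
Fix a rational $w>0$. From $\Phi$ one can compute in polynomial time a homogeneous instance of the continuous-time game, a history $h$ and a time $t^*$, such that in every $\frac14$-SPE the agent that moves after $h$ chooses $t^*$ if and only if $\Phi$ is true.
\end{theo}

\begin{proof}[Proof Sketch]
The history places large crowds so that only finitely many times, called \emph{sites}, are worth choosing. The crowd sizes and territory values make the payoff at site $j$ close to $\delta_jm+f_j(p)$. Here $m$ counts the remaining agents that choose the site, and $p$ is the agent's rank among the remaining agents.

Each of the first few remaining agents either joins the flock its predecessor has just founded, or deserts it and founds a slightly better one at an earlier time. A founder does well only if everyone after it joins. So founding pays exactly when the next agent has no founding move that pays.

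Deserted founders stay where they are and record the moves made so far. The record is read through ranks. If a founding move is illegal, enough deserted founders lie behind a certain test site to make it attractive, and the flock loses its last members to that site. The agents are thereby made to play a two-sided game that evaluates $\Phi$.
\end{proof}

We do not claim that $h$ arises in equilibrium. In discrete time we can remove this restriction.

\section{The Discrete-time Game}\label{sec:disc}

We first record what backward induction achieves. Parameters are rationals written in binary, and $T$ is the number of integers $x$ with $x^2\le\beta_1(E_1-E_n+r)$.

\begin{prop}\label{prop:upper}
In discrete time, one can decide in polynomial space whether a given list of arrival times is the outcome of an SPE. Some SPE outcome can be found in time $T\binom{n+T}{T}$ times a polynomial in the input size.
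\end{prop}

\begin{proof}
Only the $T$ leads above need be considered. Let agent $i$ move after history $h$, and let $\mathbf x$ be a list extending $h$. Then $\mathbf x$ is an SPE outcome after $h$ exactly when two conditions hold. It must be an SPE outcome after $(h,x_i)$. Also, for every other lead $x'$, some SPE outcome after $(h,x')$ must give agent $i$ at most $u_i(\mathbf x)$. This recursion has depth $n$ and needs polynomial space at each level.

The payoffs of the agents still to move depend on a history only through the number of agents at each lead. Backward induction over these $\binom{n+T}{T}$ count vectors, with a fixed rule for ties, gives the second claim.
\end{proof}

Before the main result, we show on a small instance why an agent might be late.

\begin{exmp}\label{ex:late}
Let $n=4$, $w=1$, $r=6$, all $\beta_i=1$, and $(E_1,\dots,E_4)=(399,\,26.5,\,2,\,1)$. The unique SPE outcome is
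\[
(t_o-19,\ t_o-4,\ t_o+1,\ t_o).
\]
Had Agent 3 arrived at $t_o$, Agent 4 would have left it alone and overtaken Agent 2. By arriving late, Agent 3 hands Agent 4 the third territory and keeps its company. All comparisons in the verification (see the Appendix) are strict, so the outcome persists for distinct strengths close to $1$.
\end{exmp}

\begin{theo}\label{thm:disc}
Fix an integer $w\ge0$. From $\Phi$ one can compute in polynomial time a homogeneous instance of the discrete-time game, an index $P<n$, and a list $\mathcal L$ of $P$ times earlier than $t_o$, with the following properties. Call an outcome \emph{punctual} if agents $1,\dots,P$ arrive at the times in $\mathcal L$, in some order, and all other agents arrive at $t_o$.

\noindent (1) If $\Phi$ is false, every $\frac14$-SPE has a punctual outcome.

\noindent (2) If $\Phi$ is true, no $\frac14$-SPE has a punctual outcome.

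\noindent (3) If $\Phi$ is true and $w\ge1$, then in every $\frac14$-SPE agents $1,\dots,P$ arrive at the times in $\mathcal L$, agent $P+1$ arrives at $t_o+1$, and all others arrive at $t_o$.
\end{theo}

\begin{proof}[Proof Sketch]
The first $P$ agents are meant to form the crowds, which now occupy consecutive time steps long before $t_o$. The remaining agents then face the game of Theorem~\ref{thm:cont}, with the added option of flocking near $t_o$. If agent $P+1$ arrives at $t_o$, its successor deserts it exactly when $\Phi$ is true. In that case, and when $w\ge1$, agent $P+1$ averts the desertion by arriving late, as in Example~\ref{ex:late}. Either way the sites remain a threat that is never carried out, so nobody in the crowds is displaced.

It remains to show that the crowds do form. We cannot solve the subgames that follow a deviation by one of the first $P$ agents. Instead we show that the crowds come close to filling up in every equilibrium of the relevant subgames. This bounds the deviator's rank well enough to make the deviation unprofitable.
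\end{proof}

\begin{coro}\label{cor:main}
In discrete time, even for agents of equal strength:

\noindent (1) For each fixed integer $w\ge1$, deciding whether some SPE has a late agent is PSPACE-complete.

\noindent (2) For each fixed integer $w\ge0$, finding the outcome of an SPE, or of a $\frac14$-SPE, is PSPACE-hard.
\end{coro}

\begin{proof}
Hardness is Theorem~\ref{thm:disc}, since punctuality is easy to check. For membership in (1), run the test of Proposition~\ref{prop:upper} on each list of the $T$ leads that has a negative entry.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab} compares two agents with many.

\begin{table}[h]
\centering\footnotesize
\caption{The flock formation game with $w=1$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $2$ agents \cite{wml} & $n$ agents\\ \hline
Late arrival, discrete & never & possible\\ \hline
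Deciding it & trivial & PSPACE-complete\\ \hline
Outcome, discrete & closed form & PSPACE-hard\\ \hline
Given history, continuous & easy & PSPACE-hard\\ \hline
\end{tabular}
\end{table}

The difficulty does not come from differences in strength, from large numbers in the input, or from the choice among equilibria. For $w\ge1$, all equilibria of our instances have the same number of arrivals at each time. It comes from the first-mover disadvantage observed in \cite{wml}. With two agents, a leader has one threat to consider. With many, whether a threat to desert is credible depends on whether the deserter would itself be deserted.

These are worst-case results. The instances have many agents and finely chosen territory values, and for $w\ge1$ their two possible arrival patterns differ in one agent. They leave room for efficient prediction of coarse statistics, such as the mean arrival time.

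\section{Conclusion}\label{sec:conclusion}

In discrete time, the $n$-agent flock formation game has no efficient general solution unless $\mathrm{P}=\mathrm{PSPACE}$, and its equilibria can include late arrivals. Two questions remain open. One is whether the outcome of the continuous-time game, played from the empty history, is also hard to find. The other is which regular families of territory values admit an efficient algorithm.

\begin{thebibliography}{99}
\bibitem{kokko} H. Kokko. Competition for early arrival in migratory birds. \emph{Journal of Animal Ecology}, 68(5):940--950, 1999.
\bibitem{wdl} C. Wang, S. G. DuBay, and M. Liu. Cooperation and competition: A sequential game model of flocking. In \emph{IEEE CDC}, pages 2214--2219, 2023.
\bibitem{wml} C. Wang, M. Moharrami, and M. Liu. A Stackelberg game model of flocking. In \emph{IEEE CDC}, pages 4700--4705, 2024. arXiv:2407.19678.
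\bibitem{wl} C. Wang and M. Liu. Decision-making on timing and route selection: A game-theoretic approach. arXiv:2508.17206, 2025.
\bibitem{pst} R. Paes Leme, V. Syrgkanis, and \'E. Tardos. The curse of simultaneity. In \emph{ITCS}, 2012.
\bibitem{kyy} Y. Kawase, Y. Yamaguchi, and Y. Yokoi. Subgame perfect equilibria of sequential matching games. arXiv:1804.10353, 2018.
\bibitem{ismaili} A. Ismaili. The complexity of sequential routing games. arXiv:1808.01080, 2018.
\bibitem{ght} P. W. Goldberg, A. Hollender, and G. Tyrovolas. Equilibria of round-robin: Computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.
\bibitem{elkind} E. Elkind. Subgame-perfect Nash equilibria of plurality voting with abstention: A PSPACE-completeness result for restricted ballots. arXiv:2609.24292, 2026.
\bibitem{sm} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{STOC}, pages 1--9, 1973.
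\bibitem{schaefer} T. J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.
\end{thebibliography}

\appendix

We turn $\Phi$ into a two-sided \emph{blocking game}, simulate that game by a \emph{site game} among identical players, and embed the site game in the flock formation game.

\subsection{The blocking game}

Let $\Phi=Q_1z_1\cdots Q_\nu z_\nu\,\psi$, with at least one variable and one clause. Refuter and Prover alternate in rounds $1,\dots,q$, where $q=4\nu+3$, and Refuter takes the odd rounds. Round $\tau$ has its own set of moves, one of which, $a_\tau$, is \emph{marked}. Each move $v$ has a set $\Gamma(v)$ of earlier rounds, and is illegal if $a_\sigma$ was played for some $\sigma\in\Gamma(v)$. The sets $\Gamma(v)$ are empty unless specified below.
\begin{itemize}
\item The \emph{value round} of $z_i$ is $4i-1$ if $Q_i=\forall$, and $4i$ if $Q_i=\exists$. It has two moves. The marked one sets $z_i$ true and the other sets it false.
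\item The \emph{claim round} of $z_i$ is $4i+2$. It has two moves. The marked one claims that $z_i$ is false, and its set $\Gamma$ consists of the value round of $z_i$.
\item Round $q$ has one move per clause. Its set $\Gamma$ consists of the value rounds of the variables occurring positively in the clause, and the claim rounds of those occurring negatively.
\item Every other round, including $1$ and $2$, has a single move.
\end{itemize}
A side with no legal move loses, so Refuter wins exactly when it can move in round $q$. Call a legal sequence of moves \emph{winning} if the side that made its last move can force a win. Equivalently, no legal extension by one move is winning.

\begin{lemm}\label{lem:block}
The sequence $(a_1,a_2)$ is winning if and only if $\Phi$ is true.
\end{lemm}

\begin{proof}
If $\Phi$ is true, Prover chooses values that satisfy $\psi$ and makes every legal claim. Each clause has a true literal, which makes its move illegal. If $\Phi$ is false, Refuter chooses values that falsify some clause. False claims are illegal, so the move of that clause is legal.
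\end{proof}

\subsection{The site game}

Let $V$ be the set of moves of rounds $2,\dots,q$. Give the moves $v\in V$ distinct integers $s_v$ with $2q\le s_v<2q+|V|$, and set
\begin{gather*}
M=4q+|V|,\qquad \Delta=3M^2,\\
c_\tau=M-\tau+1,\qquad H_\tau=2M^2+3+\tau .
\end{gather*}
For $1\le\tau\le q$ and $v\in V$ we have $H_\tau<\Delta$ and $c_\tau-s_v\ge q+2$.

Players $1,\dots,M$ choose places in turn. The places are ordered from bottom to top as follows: the \emph{ground} points $-M,\dots,M$, then \emph{layers} $2,\dots,q$, then the \emph{refuge}. Places off the ground are \emph{sites}.

Every move of round $\tau$ has a \emph{move site} in layer $\tau$, which we identify with the move. A move $v$ of round $\tau\ge3$ also has a \emph{timing test} in layer $\tau-1$, and a \emph{blocking test} in layer $\sigma$ for each $\sigma\in\Gamma(v)$. From bottom to top, layer $\sigma$ consists of
\begin{enumerate}
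\item the timing tests in that layer,
\item the site $a_\sigma$,
\item the blocking tests in that layer,
\item the other move sites of round $\sigma$.
\end{enumerate}

A player's \emph{position} $p$ is one plus the number of players who end up at a higher place, or who chose its own place before it did. Let $m$ be the final number of players at its place. The payoffs are as follows.
\begin{itemize}
\item The refuge pays $m$.
\item A test of $v$ in layer $\sigma$ has \emph{capacity} $M-\sigma$. If $p$ is at most the capacity, it pays
\[
4s_vm-2s_v^2=2m^2-2(m-s_v)^2 .
\]
\item A move site $v$ of round $\tau$ has capacity $c_\tau$. It pays
\[
\Delta(m-c_\tau)+
\begin{cases}
H_\tau, & p\le c_\tau-s_v,\\
2s_v^2-1, & c_\tau-s_v<p\le c_\tau .
\end{cases}
\]
\item Ground point $k$ pays $H_1+2\cdot\mathbf 1[p=1]-3k^2$ if all $M$ players are on the ground within distance $w$ of $k$, and $-1$ otherwise.
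\end{itemize}
Let $\delta$ be the coefficient of $m$ at a site, so that $\delta$ is $1$, $4s_v$ or $\Delta$. A player beyond the capacity of its site gets $\delta m-2\Delta M$.

Number the sites $1,\dots,J$ from the bottom. Then site $j$ pays $\delta_jm+f_j(p)$, where $1\le\delta_j\le\Delta$ and $f_j$ is nonincreasing with values in $[-2\Delta M,0]$. All payoffs are integers. We use the following facts without further comment.
\begin{itemize}
\item A player who follows an SPE gets at least $1$, since the refuge is available.
\item A player beyond capacity gets a negative payoff.
\item A move site of round $\tau$ pays a negative amount if it holds fewer than its \emph{quorum} of $c_\tau$ players. Every quorum exceeds both $M-q$ and $q$.
\item Tests and the refuge pay at most $2m^2\le2M^2<H_1-3$. A test with $m<q$ pays a negative amount.
\end{itemize}

Fix an SPE. When we say that a player gets some payoff by making a choice, the later players follow this SPE. Lemmas~\ref{lem:found}--\ref{lem:sim} also hold, with the same proofs, in the \emph{restricted} site game, in which player $1$ is on the ground and the others may choose only sites.

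\begin{lemm}\label{lem:found}
Suppose player $i$ chooses an empty move site $v$ of round $\tau$ and gets a nonnegative payoff. Then $i=\tau$, all later players choose $v$, and the payoff is $H_\tau$.
\end{lemm}

\begin{proof}
At least $c_\tau$ players choose $v$. The last of them has a nonnegative payoff, so its position is at most $c_\tau$. Hence exactly $c_\tau$ players choose $v$ and nobody is above $v$. The other $\tau-1<q$ players are below $v$, and are too few for any place there to pay a nonnegative amount. So all of them moved before $i$. Since $v$ was empty, they are exactly the players before $i$. Thus $i=\tau$, all later players choose $v$, and player $i$ has position $1$.
\end{proof}

A test in layer $\sigma$ \emph{fires} at a history if at least $\sigma$ players are below it.

\begin{lemm}\label{lem:fire}
Let $v$ be a move of round $\tau$. Suppose players $1,\dots,\tau-1$ are all below $v$, on the ground or at move sites, and some test $z$ of $v$ fires. Then player $\tau$ gets a negative payoff by choosing $v$.
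\end{lemm}

\begin{proof}
Suppose not. By Lemma~\ref{lem:found} all later players choose $v$. Player $k=M-s_v+1$ then has position $c_\tau-s_v+1$ and gets $2s_v^2-1$. Let it choose $z$ instead. We show by backward induction on $i>k$ that if players $k,\dots,i-1$ are at $z$, then all remaining players choose $z$.

If player $i$ chooses $z$, so do the rest. Since $z$ fires, all $s_v$ of its occupants are within capacity, and each gets $2s_v^2$. Another test, or the refuge, would hold at most $s_v-1$ players and pay less. The ground pays $-1$. The site $v$ can no longer reach its quorum. Neither can any other move site, because more than $q$ players are at $v$. So player $i$ chooses $z$.

Player $k$ therefore gets $2s_v^2$ by deviating, a contradiction.
\end{proof}

A history of length $\tau$ \emph{represents} the sequence $(a_1,v_2,\dots,v_\tau)$ if player $1$ is on the ground and player $\sigma$ is at the site $v_\sigma$ of round $\sigma$, for $2\le\sigma\le\tau$. At such a history, consider a test in a layer $\sigma\le\tau$. If it is a timing test, $\sigma-1$ players are below it. If it is a blocking test, $\sigma$ players are below it when $v_\sigma=a_\sigma$, and $\sigma-1$ otherwise. Hence
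\begin{equation}\label{eq:legal}
\begin{gathered}
\text{a move of round $\tau+1$ is legal if and only if}\\
\text{none of its tests fires.}
\end{gathered}
\end{equation}

\begin{lemm}\label{lem:follow}
Suppose the first $\tau\ge2$ players represent a legal sequence ending in $v$, and player $\tau+1$ also chooses $v$. Then all later players choose $v$.
\end{lemm}

\begin{proof}
We use backward induction on $i\ge\tau+2$, with players $\tau,\dots,i-1$ at $v$. By choosing $v$, player $i$ gets $H_\tau$ if $i\le M-s_v$, and $2s_v^2-1$ otherwise. We check that every other choice pays less.

The ground pays $-1$. An occupied move site of an earlier round $\sigma$ cannot reach its quorum, since players $1,\dots,\sigma-1$ and $\tau$ are elsewhere. By Lemma~\ref{lem:found}, an empty move site pays a negative amount unless it belongs to round $i$. In that case its timing test lies in layer $i-1>\tau$ and fires, so Lemma~\ref{lem:fire} applies.

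The tests and the refuge remain. If $i\le M-s_v$, they pay less than $H_\tau$. If $i>M-s_v$, they can collect at most $s_v$ players. They then pay at most $2s_v^2-2$, unless the site is a test of $v$ itself and collects exactly $s_v$ players. This would require every player from $i=M-s_v+1$ on to choose it. But by \eqref{eq:legal} that test did not fire before player $\tau$ moved, and nobody has gone below it since. Player $M$ would be beyond its capacity, which is impossible in an SPE.
\end{proof}

\begin{lemm}\label{lem:sim}
Suppose the first $\tau\ge2$ players represent a legal sequence. Then player $\tau$ gets $H_\tau$ if the sequence is winning, and a negative payoff otherwise.
\end{lemm}

\begin{proof}
We use backward induction on $\tau$. Let $v$ be the last move. By Lemma~\ref{lem:follow}, player $\tau+1$ gets $H_\tau$ by choosing $v$. A legal move of round $\tau+1$ gives it $H_{\tau+1}>H_\tau$ if the extended sequence is winning, and a negative payoff otherwise. An illegal move gives a negative payoff, by \eqref{eq:legal} and Lemma~\ref{lem:fire}. All other choices give less than $H_\tau$: other empty move sites by Lemma~\ref{lem:found}, and occupied ones for lack of a quorum.

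So player $\tau+1$ chooses $v$ exactly when no legal extension is winning. If it does, everyone follows and player $\tau$ gets $H_\tau$. If it does not, $v$ misses its quorum.
\end{proof}

By Lemmas~\ref{lem:block}, \ref{lem:found} and~\ref{lem:sim}, when player $1$ is on the ground,
\begin{equation}\label{eq:second}
\begin{gathered}
\text{player $2$ gets $H_2$ at $a_2$ if $\Phi$ is true,}\\
\text{a negative payoff at $a_2$ if $\Phi$ is false,}\\
\text{and at most $2M^2$ at any other site.}
\end{gathered}
\end{equation}

\begin{lemm}\label{lem:ground}
In the unrestricted site game, the outcome of an SPE has all players at ground point $0$ if and only if $\Phi$ is false. If $\Phi$ is true and $w\ge1$, player $1$ chooses $-1$ and all others choose $0$.
\end{lemm}

\begin{proof}
Suppose player $1$ is at $0$, or at $-1$ with $w\ge1$, and players $2,\dots,i-1$ are at $0$, where $i\ge3$. We show by backward induction that all remaining players choose $0$. Player $i$ gets $H_1$ at $0$, at most $H_1-1$ elsewhere on the ground, and at most $2M^2$ at a test or the refuge. A move site pays it a negative amount by Lemmas~\ref{lem:found} and~\ref{lem:fire}, because the timing tests of round $i$ fire.

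Player $1$ gets at most $2M^2<H_1-3$ at any site, by Lemma~\ref{lem:found}.

Let $\Phi$ be false. If player $1$ chooses $0$, player $2$ gets $H_1$ at $0$ and less elsewhere, by \eqref{eq:second}. So everyone follows and player $1$ gets $H_1+2$. No other choice gives it as much.

Let $\Phi$ be true, and suppose player $1$ chooses a ground point $k\ge0$. On the ground, player $2$ can have position $1$ only at a point $k'\ge1$, so it gets at most $H_1$ there. It therefore chooses $a_2$, and player $1$ gets $-1$. In particular, the players are not all at $0$.

Now let also $w\ge1$. If player $1$ chooses $-1$, player $2$ gets $H_1+2>H_2$ at $0$ and less elsewhere. Everyone follows, and player $1$ gets $H_1-3$. At a point $k\le-2$ it gets at most $H_1-10$. So it chooses $-1$.
\end{proof}

\subsection{Tools for the embedding}

\emph{Strict inequalities.} It suffices to prove both theorems for the $\frac12$-SPEs of an instance with a common strength $\beta$ and nonincreasing positive territory values. Given such an instance, add $(n-\rho)/(16n)$ to $E_\rho$. If distinct strengths are wanted, also add $i\eta$ to $1/\beta_i$. In both instances, a lead with $x^2>\beta(E_1-E_n+r+2)$ is always worse than lead $0$ by more than $1$. For a small enough inverse polynomial $\eta$, the payoffs at all other leads change by less than $\frac18$, and $\beta_1/\beta_n\le1+1/n$. So every $\frac14$-SPE of the new instance is a $\frac12$-SPE of the old one.

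\emph{Crowd sizes.} For an integer $B\ge\Delta^3$, put
\[
r=B^2,\qquad B_j=2\left\lceil \frac{B}{2\sqrt{\delta_j}}\right\rceil .
\]
Then for $1\le m\le M$,
\begin{equation}\label{eq:lin}
\left|\frac r{B_j}-\frac r{B_j+m}-\delta_jm\right|<\frac14 .
\end{equation}
To see this, let $y=B/\sqrt{\delta_j}$, so that $y\le B_j\le y+2$. The difference of the two fractions is $\delta_jm\,y^2/(B_j(B_j+m))$. It lies between $\delta_jm(1-2(M+2)/y)$ and $\delta_jm$. The error is thus at most $2\Delta^{3/2}M(M+2)/B<\frac14$.

\begin{lemm}\label{lem:transfer}
Suppose that, after some history of a flock formation game, the remaining agents are identified with the remaining players of the site game (restricted or not), and their available places are identified with leads. Suppose also:

\noindent (i) If only these leads are used, each agent's payoff $u$ and its site-game payoff $U$ either satisfy $|u-U|<\frac14$ or are both negative.

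\noindent (ii) Whatever the other remaining agents do, the refuge pays more than $\frac34$, and every lead that is not a place pays a negative amount.

\noindent Then, after this history, every $\frac12$-SPE uses only places and induces an SPE of the site game.
\end{lemm}

\begin{proof}
By (ii), every prescribed choice has $u>\frac14$ and is therefore a place. By (i), $U>u-\frac14>0$. Site-game payoffs are integers, so a profitable deviation there would have $U'\ge U+1$. Its true payoff would satisfy $u'>U'-\frac14>u+\frac12$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}

Rescale time so that $w=1$. Take $B=\Delta^3$, $D=8Jr$ and $\beta=2JD$, so that $D^2/\beta=4r$. Site $j$ is the lead $\lambda_j=jD$.

The history $h$ puts a crowd of $B_j/2$ agents at each of $\lambda_j-1$ and $\lambda_j+1$, for every $j$. It then puts one agent, player $1$, at lead $0$. Players $2,\dots,M$ remain. Note that $B_j>6M$. Let $A_j$ be the number of agents in $h$ with lead above $\lambda_j$, and define a block of $M$ territory values for each site:
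\[
E_{A_j+p}=\frac{\lambda_j^2}{\beta}+\frac r{B_j}+f_j(p),\qquad 1\le p\le M .
\]
Every other rank gets the first value of the next block, or the value $1$ if no block follows. The values are positive and nonincreasing, because $|r/B_j+f_j(p)|\le r$ and the travel costs of the sites are at least $4r$ and at least $4r$ apart.

If only sites are used, a player at site $j$ has rank $A_j+p$ and flock size $B_j+m$. So \eqref{eq:lin} gives condition (i) of Lemma~\ref{lem:transfer} for the restricted site game. It also gives the bound for the refuge in (ii), since $f_J=0$.

Now consider a lead $x$ that is not a site. Suppose first that $x\le\lambda_1-1$, so that the territory has value $1$. If no crowd is in the window, the risk is at least $r/M$. Otherwise the travel cost is at least $(D-2)^2/\beta\ge2r$. In both cases the payoff is negative.

Otherwise, let $j$ be the largest index with $x>\lambda_j-1$. The player is behind all crowds of higher sites, so its territory is worth at most $\lambda_j^2/\beta+r/B_j$. If a crowd of site $j+1$ is in its window, its travel cost exceeds $\lambda_j^2/\beta$ by at least $2r$, and its payoff is negative. If not, its window contains at most one crowd, a crowd of site $j$, because $x\ne\lambda_j$. Its flock size is then at most $B_j/2+M\le2B_j/3$, and its travel cost is at least $\lambda_j^2/\beta-1$. Its payoff is at most $1-r/(2B_j)<0$.

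Thus Lemma~\ref{lem:transfer} applies. By \eqref{eq:second}, player $2$ chooses the site $a_2$ exactly when $\Phi$ is true. Take $t^*$ to be the time of that site. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}

\emph{The instance.} Take $\beta=\frac13$ and
\begin{gather*}
L=J(w+1),\qquad b=(L+2)M,\\
B=(2w+1)b\Delta^3,\qquad X=(L+2)r .
\end{gather*}
\emph{Slot} $\ell\in\{0,\dots,L\}$ is the lead $X+\ell$, with travel cost $\kappa_\ell=3(X+\ell)^2$. Site $j$ is slot $j(w+1)$, so no two sites are within distance $w$. Ground point $k$ is the lead $k$.

Each slot has a target size $b_\ell$. If the slot is not a site, $b_\ell=b$. If it is site $j$, choose $b_\ell$ so that the target sizes of the slots within distance $w$ of it sum to $B_j$. Since $B_j\ge(2w+1)b$, we always have $b_\ell\ge b$. Put
\[
C_\ell=\sum_{k\ge\ell}b_k,\quad P=C_0,\quad n=P+M,\quad g_\ell=3r(\ell+1),
\]
with $C_{L+1}=0$. The list $\mathcal L$ contains the time of slot $\ell$ exactly $b_\ell$ times.

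Let $\varphi_\ell(p)=r/B_j+f_j(p)$ if slot $\ell$ is site $j$, and $\varphi_\ell(p)=-1$ otherwise. Then $|\varphi_\ell(p)|\le r$. For $1\le p\le M$ define
\begin{align*}
E_{C_\ell+p}&=\kappa_\ell+\varphi_\ell(p)\qquad(1\le\ell\le L),\\
E_{P+p}&=r/M+H_1+2\cdot\mathbf 1[p=1].
\end{align*}
For every remaining rank $\rho$ with $C_{\ell+1}<\rho\le C_\ell$, put $E_\rho=\kappa_\ell+g_\ell$.

From lead $X$ upward, consecutive travel costs differ by more than $6X>g_L+2r$. Also $E_{P+1}\le r$. So the values are positive and nonincreasing, and an agent's payoff $u$ obeys the following bounds.

\smallskip
\noindent (F1) In slot $\ell$ with rank at most $C_\ell$: $u\ge g_\ell-r\ge2r$.

\noindent (F2) In slot $\ell$ with rank above $C_{\ell+1}+M$: $u\le g_\ell$.

\noindent (F3) In slot $\ell$ with rank above $C_\ell$, or anywhere with rank above $P$: $u\le r$.

\noindent (F4) In slot $\ell\ge1$ with rank above $C_\ell+M$, or at a lead above $X+L$: $u<-2r$.
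\smallskip

Fix a $\frac12$-SPE. Lead $0$ always pays more than $-r$, so an agent that follows the equilibrium never ends up in case (F4).

\emph{Step 1: play after the crowds have formed.} Suppose the first $P$ agents fill every slot to its target size. We check the conditions of Lemma~\ref{lem:transfer} for the last $M$ agents.

If only places are used, a player at site $j$, in slot $\ell$, has rank $C_\ell+p$ and flock size $B_j+m$, so \eqref{eq:lin} applies. A player at ground point $k$ with flock size $N\le M$ gets
\[
H_1+2\cdot\mathbf 1[p=1]-3k^2+r/M-r/N .
\]
This equals its site-game payoff if $N=M$. Otherwise it is negative, because $r/M^2>H_1+2$. This proves (i).

The refuge pays more than $\frac34$ by \eqref{eq:lin}. A slot $\ell\ge1$ that is not a site pays at most $-1$, and leads above $X+L$ are covered by (F4). Any other lead $x$ that is not a place has $x\le X$ and $|x|>M$, and gives a rank above $P$. If $x\ge X-w$, its travel cost exceeds $r$. If $x<X-w$, then $N\le M$ and it pays at most $H_1+2-3(M+1)^2<0$. This proves (ii).

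Hence the last $M$ agents behave as in Lemma~\ref{lem:ground}. This already proves part (2) of the theorem. For the rest of the proof, assume that $\Phi$ is false or $w\ge1$. Then the last $M$ agents stay on the ground once the crowds have formed. Parts (1) and (3) follow if we show that the crowds do form.

\emph{Step 2: the crowds nearly fill up.} Call a history \emph{tidy} if all its agents are in slots, with at most $b_\ell$ in slot $\ell$. Let $R_\ell$ be the final number of agents with lead at least $X+\ell$. We claim that equilibrium play from a tidy history gives
\begin{equation}\label{eq:fill}
R_\ell\ge C_\ell-(L-\ell)M\qquad(0\le\ell\le L).
\end{equation}

Among the agents that move after the history, let $i$ be the one with the worst final rank. If $i$ has lead below $X$, its rank is $n$. If it is in slot $k$, only agents of the history in lower slots are behind it. There are at most $P-C_k$ of those, so its rank is at least $C_k+M$. In both cases $u_i\le r$ by (F3).

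Suppose \eqref{eq:fill} fails. Then it also fails for the corresponding counts $R'_\ell$ just before $i$ moves. Let $\ell$ be the largest slot with $R'_\ell<C_\ell-(L-\ell)M$, and let $i$ deviate to slot $\ell$.

Suppose some later agents now get ahead of $i$, and let $k>\ell$ be the lowest slot that any of them uses. The last agent to choose slot $k$ has rank equal to the new final count $R_k$. So $R_k\le C_k+M$ by (F4). By the choice of $\ell$, the number of later agents ahead of $i$ is
\[
R_k-R'_k\le M+(L-k)M\le(L-\ell)M .
\]
The same bound is trivial if there are no such agents. The rank of $i$ is therefore at most $R'_\ell+1+(L-\ell)M\le C_\ell$. By (F1) the deviation pays at least $2r$, a contradiction. This proves \eqref{eq:fill}.

\emph{Step 3: the crowds form exactly.} Call slot $\ell$ \emph{full} if it holds $b_\ell$ agents. Call a tidy history \emph{orderly} if every slot above a full slot is full. We show that from any orderly history, equilibrium play fills all slots with the first $P$ agents. We use backward induction on the length of the history. Length $P$ is trivial.

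At a shorter orderly history, let $k$ be the highest slot that is not full. Choosing slot $k$ keeps the history orderly. By induction and Step 1, the crowds then form and the last $M$ agents stay on the ground. So this choice pays at least $g_k-r\ge2r$, by (F1). There are four kinds of choices that do not keep the history orderly.

\smallskip
\noindent (a) \emph{A lead above $X+L$.} This pays a negative amount by (F4).

\noindent (b) \emph{A full slot $\ell$.} All higher slots are full too, so the rank exceeds $C_\ell$. The payoff is at most $r$ by (F3).

\noindent (c) \emph{The last free spot in a slot $\ell<k$.} The history stays tidy. By \eqref{eq:fill}, the agent's final rank is
\[
R_{\ell+1}+b_\ell\ge C_{\ell+1}-LM+(L+2)M>C_{\ell+1}+M .
\]
By (F2) its payoff is at most $g_\ell\le g_k-3r$.

\noindent (d) \emph{A lead below $X$.} Suppose the agent ended with rank at most $P$. The $M$ agents with ranks above $P$ would be behind it, so they would all have leads below $X$ and move after it. The last of them to move gets at most $r$ by (F3). By choosing slot $0$ instead, that agent would be ahead of the deviator and of the other $M-1$. It would have rank at most $P$ and get at least $2r$ by (F1), which is impossible in equilibrium. So the deviator's rank exceeds $P$, and its payoff is at most $r$.
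\smallskip

Each of these choices is worse than slot $k$ by more than $\frac12$. The agent therefore keeps the history orderly, which completes the induction. The empty history is orderly, so the crowds form.

For fixed $w$, the number of agents and all numerators and denominators in the instance are polynomial in the size of $\Phi$. \qed

\subsection{Verification of Example~\ref{ex:late}}

Lead $0$ guarantees every agent at least $-5$. First let $x_1=19$ and $x_2=4$, and consider Agent 3.
\begin{itemize}
\item If $x_3=-1$, Agent 4 gets $-1$ at lead $0$, $-1.5$ at lead $5$, and less elsewhere. It chooses $0$, and Agent 3 gets $-3$.
\item If $x_3\le4$ and $x_3\ne-1$, Agent 4 gets at least $-1.5$ at lead $5$ and at most $-2$ elsewhere. It chooses $5$, and Agent 3 gets at most $-5$.
\item If $x_3=5$, Agent 4 gets $-4$ at lead $20$ and at most $-5$ elsewhere. It chooses $20$, and Agent 3 has rank $3$ at travel cost $25$.
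\item If $x_3=20$, Agent 4 chooses $0$ and Agent 3 gets $-4$. Any other $x_3\ge6$ gives less than $-9$.
\end{itemize}
So $(x_3,x_4)=(-1,0)$.

Given $x_1=19$, Agent 2 gets $4.5$ at lead $4$. It gets at most $2$ with rank $3$ or $4$, and at most $1.5$ with any lead $x_2\ge5$. It cannot end with rank $2$ at a lead below $4$: Agent 4 would then get at most $2$, and could get at least $4.5$ at lead $4$. So $x_2=4$.

Agent 1 gets $32$ at lead $19$. It gets at most $26.5$ with any rank other than $1$, and a negative payoff at a lead above $19$. It cannot end with rank $1$ at a lead below $19$: Agent 4 would then get at most $26.5$, and could get at least $32$ at lead $19$. So $x_1=19$. \qed

\end{document}
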